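# Memory and the worst-case speed of convergence to state-action frequencies for MDPs of bounded diameter

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov Decision Processes; State-action frequencies; Memory; Lower bounds; Deviation bounds

**Abstract.** We study weakly communicating Markov Decision Processes with $n\ge2$ states, at least two actions and diameter at most $D$, under policies which read a clock and have $M$ memory states. For $t\ge D\ge n$ we determine the least root mean square distance between the empirical state-action frequencies at time $t$ and a feasible target, in the worst case over the system and the target. Up to factors depending only on the numbers of states and actions, it is $(D/t)^{1/3}M^{-1/(3(n-1))}+(D/t)^{1/2}$.

## 1. Introduction

Suppose that the controller of a finite Markov Decision Process (MDP) must use each state-action pair for a prescribed fraction of the time. When the system is weakly communicating, the feasible targets form a polytope $H$. Mannor and Tsitsiklis [2] showed that the empirical frequency vector $\hat x_t$ can be steered to any $x\in H$. Tracol [1] obtained deterministic policies such that

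$$\mathbb P(\|\hat x_t-x\|\ge\epsilon)\le C_0e^{-C_1\epsilon^2t}\qquad\text{for all }t\ge1,\ \epsilon>0,\tag{1}$$

with constants independent of $x$. These constants come from the mixing properties of certain unichain policies, which can be arbitrarily poor even when the controller can move quickly between states. We ask whether (1) can also be made uniform in the system, once its size and its diameter $D$ are fixed.

The answer depends on how much the policy remembers. We give it a clock for free, together with $M$ memory states. For $n\ge2$ states put

$$\delta(t,M)=\Big(\frac Dt\Big)^{1/3}M^{-\frac1{3(n-1)}}+\Big(\frac Dt\Big)^{1/2}.\tag{2}$$

With at least two actions and $t\ge D\ge n$, we construct a system and a target for which every such policy has root mean square error at least $c\,\delta(t,M)$. This system depends on $t$ and $M$. Conversely, for every weakly communicating system of diameter at most $D$ and every $x\in H$, one deterministic policy has Gaussian tails at scale $\delta(t,M)$ for all $t$. The constants depend only on the numbers of states and actions, and we do not optimize that dependence.

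In particular the worst-case speed of Markov policies is $t^{-1/3}$. Inequality (1) holds with $C_0=2$ and $C_1=c/D$ if the policy may use $O(t^{(n-1)/2})$ memory states up to time $t$. With $o(t^{(n-1)/2})$ states and $D\ge n$, no constants depending only on the size and the diameter will do.

Altman and Zeitouni [3] gave rates which are uniform over sets of policies, under recurrence conditions. Cheung [5] gave bounds in terms of the diameter for concave objectives, in a learning setting with unrestricted memory. Brázdil et al. [6] showed that, without a clock, reaching a target exactly may need infinite memory. Mutti et al. [7] showed that Markov policies can be suboptimal for the entropy of a single run. None of these works gives the speed as a function of the memory.

The closest lower bounds concern the coin problem in data streams. Braverman, Garg and Woodruff [8] proved that approximating $r$ sums of $t$ random signs takes $\Omega(r\log t)$ bits; see also [10]. Braverman, Garg and Zamir [9] found that detecting a bias needs polynomially many states once the bias is polynomially smaller than $t^{-1/3}$. These results do not give (2). We need the exact power of $M$, and a controller never has to output a sum: it may correct a deviation and then forget it.

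Section 2 fixes the notation. Section 3 proves the lower bound. Section 4 shows how to balance the visits of an arbitrary Markov chain with $n-1$ bounded counters. Section 5 uses this to build policies which match the lower bound.

## 2. Preliminaries

An MDP is a triple $\mathcal S=(S,A,P)$ with $|S|=n\ge2$ and $A$ finite. The state and the action at time $i\ge1$ are $X_i$ and $Y_i$. We write $\|\cdot\|$ for the $\ell_1$ norm and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants which depend only on $n$ and $|A|$, and which may change from line to line.

All our MDPs are *weakly communicating*: there is a set $S_c$ of mutually accessible states, and the other states are transient under every policy. The polytope $H$ consists of the probability vectors $x$ on $S\times A$ such that

$$\sum_a x(s',a)=\sum_{s,a}x(s,a)P(s'|s,a)\qquad\text{for all }s'.$$

Given $x\in H$, let $\pi(s)=\sum_ax(s,a)$. The stationary policy $\sigma_x(a|s)=x(s,a)/\pi(s)$ is defined on the support of $\pi$ and never leaves it. It has $\pi$ as an invariant distribution, so this support lies in $S_c$.

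We let $\hat x_t(s,a)$ be the fraction of times $i\le t$ with $(X_i,Y_i)=(s,a)$. For a target $x$ we put

$$Z_t=t(\hat x_t-x),\qquad Z_t^*=\max_{i\le t}\|Z_i\|.$$

**Definition 1** (*Diameter, after [4]*). Let $D\ge1$. The MDP has *diameter at most $D$* if, for each $s\in S_c$, some stationary deterministic policy $\sigma_s$ reaches $s$ from every state in expected time at most $D$.

Such a $D$ always exists [1, Lemma 2]. By Markov's inequality and the Markov property, the time taken by $\sigma_s$ exceeds $k\lceil2D\rceil$ with probability at most $2^{-k}$.

**Definition 2** (*Memory*). A policy carries a memory $V_i$ in a finite set $\mathcal M_i$, where $\mathcal M_1\subseteq\mathcal M_2\subseteq\cdots$. Given the past, the law of $Y_i$ depends only on $(i,X_i,V_i)$, and the law of $V_{i+1}$ depends only on $(i,X_i,V_i,Y_i,X_{i+1})$. The policy *uses $|\mathcal M_t|$ memory states up to time $t$*.

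Every policy has this form, since $V_i$ may be the whole history. One memory state gives the Markov policies. The value $M=\infty$ will mean that there is no restriction, and the first term of (2) is then zero.

We use two standard tools besides the maximal Azuma inequality. The first is the maximal Bernstein inequality. If $\eta_1,\dots,\eta_T$ are adapted to $(\mathcal G_l)$ and $\mathbb E[e^{|\eta_l|/\lambda}\mid\mathcal G_{l-1}]\le2$, then

$$\mathbb P\Big(\max_{i\le T}\Big|\sum_{l\le i}\big(\eta_l-\mathbb E[\eta_l\mid\mathcal G_{l-1}]\big)\Big|>u\lambda\sqrt T\Big)\le2e^{-cu^2},\qquad0\le u\le\sqrt T.\tag{3}$$

The second is the norm $\|U\|_\psi=\inf\{v>0:\mathbb E e^{U^2/v^2}\le2\}$. If $\mathbb P(|U|>uv)\le Ce^{-cu^2}$ for all $u\ge1$, then $\|U\|_\psi\le Cv$. Conversely, $\|U\|_\psi\le v$ implies $\mathbb P(|U|\ge\epsilon)\le2e^{-\epsilon^2/v^2}$.

## 3. A lower bound

We first show that a process with few values and little drift cannot follow a noise in all directions at once. The statement is a discrete relative of Krylov's estimate for diffusions [11]. The coupling with a uniform point of a ball is inspired by transport proofs of geometric inequalities.

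**Lemma 1.** *Let $W_0,\dots,W_t$ be random variables with finitely many values, and let $G_i=g_i(W_i)\in\mathbb R^r$. Let $\zeta_1,\dots,\zeta_t$ be random vectors in $\mathbb R^r$ with $|\zeta_i|\le2$ and $\mathbb E[\zeta_i\mid W_{i-1}]=0$. Let $\beta_i(w)$ be the least singular value of*

$$B_i(w)=\mathbb E[G_i\zeta_i^{\top}\mid W_{i-1}=w].$$

*Then*

$$\sum_{i=1}^t\sum_w\mathbb P(W_{i-1}=w)^{1+1/r}\beta_i(w)\le16\Big(\mathbb E|G_0|+\mathbb E|G_t|+\sum_{i=1}^t\mathbb E\big|\mathbb E[G_i-G_{i-1}\mid W_{i-1}]\big|\Big).$$

**Proof.** Let $\mu$ be the uniform distribution on the unit ball of $\mathbb R^r$. We construct couplings $\kappa_i$ of $\mu$ with the law of $W_i$, and we follow the numbers

$$\Lambda_i=\int\langle z,g_i(w)\rangle\,\kappa_i(dz,dw).$$

They satisfy $|\Lambda_i|\le\mathbb E|G_i|$. Let $\kappa_0$ be the product coupling.

Suppose that $\kappa_{i-1}$ is given. Fix $w$ with $\rho=\mathbb P(W_{i-1}=w)>0$. Let $\mu_w$ be the conditional law of $z$ given $w$, and let $\bar z$ be its mean. Since $\mu_w\le\mu/\rho$, the ball of centre $\bar z$ and radius $(\rho/2)^{1/r}$ has $\mu_w$-measure at most $1/2$. Hence $\int|z-\bar z|\,d\mu_w\ge\rho^{1/r}/4$.

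Let $\varphi(z)$ be the unit vector in the direction of $B_i(w)^{\top}(z-\bar z)$, or zero if this vector vanishes. Put $f_w=\frac14(\varphi-\int\varphi\,d\mu_w)$. Then $|f_w|\le1/2$, $\int f_w\,d\mu_w=0$, and

$$\int\langle z,B_i(w)f_w(z)\rangle\,d\mu_w=\frac14\int|B_i(w)^{\top}(z-\bar z)|\,d\mu_w\ge\frac{\rho^{1/r}\beta_i(w)}{16}.\tag{4}$$

Consider the following nonnegative measure on quadruples $(w,z,\zeta,w')$:

$$\mathbb P(W_{i-1}=w)\,\mu_w(dz)\,\big(1+\langle\zeta,f_w(z)\rangle\big)\,\mathbb P(\zeta_i\in d\zeta,\ W_i=w'\mid W_{i-1}=w).$$

Its $(z,w)$-marginal is $\kappa_{i-1}$, because $\zeta_i$ is conditionally centred. Its $(w,\zeta,w')$-marginal is the law of $(W_{i-1},\zeta_i,W_i)$, because $f_w$ is centred. Its $(z,w')$-marginal is therefore a coupling of $\mu$ with the law of $W_i$, and we take it as $\kappa_i$. We get

$$\Lambda_i-\Lambda_{i-1}=\sum_w\mathbb P(W_{i-1}=w)\int\big\langle z,\ \mathbb E[G_i-G_{i-1}\mid W_{i-1}=w]+B_i(w)f_w(z)\big\rangle\,d\mu_w.$$

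Now use $|z|\le1$ and (4), and sum over $i$. □

**Definition 3** (*The systems $\mathcal S_p$*). Let $|A|\ge2$, $D\ge n$, $\bar p=n/D$ and $0<p\le\bar p$. Single out an action $0$, and put $p_0=p$ and $p_a=\bar p$ for $a\ne0$. Under action $a$, the state is redrawn uniformly from $S$ with probability $p_a$, and is otherwise unchanged. The target $x^0$ is the uniform distribution on $S\times\{0\}$.

All transition probabilities of $\mathcal S_p$ are positive. Its diameter is at most $D$, since an action $a\ne0$ reaches any given state with probability at least $1/D$. The target is a vertex of $H$, generated by the unichain policy which always plays $0$. For small $p$ this policy converges slowly. Other actions can correct its fluctuations, but each use of them is itself an error.

**Proposition 1.** *Let $pt\ge128n$. Consider any initial distribution, and any policy on $\mathcal S_p$ which uses at most $M<\infty$ memory states up to time $t$. Then $\epsilon=(\mathbb E\|\hat x_t-x^0\|^2)^{1/2}$ satisfies*

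$$\epsilon\ge\min\Big\{\frac1{\sqrt{32npt}},\ \frac{pD}{512\,n^2M^{1/(n-1)}}\Big\}.$$

*If $p=\bar p$, then $\epsilon\ge(32npt)^{-1/2}$ for every policy.*

**Proof.** Let $r=n-1$, and identify the vectors of $\mathbb R^S$ with zero sum isometrically with $\mathbb R^r$. Let $v_s$ be the point mass at $s$ minus the uniform distribution, so that $|v_s|\le1$. Put $W_i=(X_{i+1},V_{i+1})$, and let $\mathcal F_i$ be generated by $W_0,Y_1,W_1,\dots,Y_i,W_i$. Define

$$\zeta_i=v_{X_{i+1}}-(1-p_{Y_i})v_{X_i},\qquad a_i=(p_{Y_i}-p)v_{X_i}.$$

Then $|\zeta_i|\le2$ and $\mathbb E[\zeta_i\mid\mathcal F_{i-1},Y_i]=0$. Moreover

$$\Psi:=\sum_{i=1}^t(\zeta_i-a_i)=v_{X_{t+1}}-v_{X_1}+p\sum_{i=1}^tv_{X_i}.$$

Both $|\sum_{i\le t} v_{X_i}|$ and the number of $i\le t$ with $Y_i\ne0$ are at most $t\|\hat x_t-x^0\|$. Hence

$$(\mathbb E|\Psi|^2)^{1/2}\le2+p\epsilon t,\qquad\sum_{i=1}^t\mathbb E|a_i|\le\bar p\,\epsilon t.\tag{5}$$

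Let $G_i=\mathbb E[\sum_{i<l\le t}a_l\mid\mathcal F_i]$ be the expected future correction. By Definition 2 it is a function of $W_i$. We have $G_t=0$, $\mathbb E|G_0|\le\sum_i\mathbb E|a_i|$, and $\mathbb E[G_i-G_{i-1}\mid W_{i-1}]=-\mathbb E[a_i\mid W_{i-1}]$. Lemma 1 and (5) give

$$\sum_{i,w}\mathbb P(W_{i-1}=w)^{1+1/r}\beta_i(w)\le32\,\bar p\,\epsilon t.\tag{6}$$

Give the pair $(i,w)$ the weight $\mathbb P(W_{i-1}=w)$. There are at most $tnM$ pairs, of total weight $t$. Call a pair *tracking* if $\beta_i(w)>p/(2n)$.

Suppose first that the tracking pairs have total weight at least $t/2$. By convexity, and since $(2n)^{1/r}\le4$, the left side of (6) is at least

$$\frac p{2n}\cdot\frac t2\,(2nM)^{-1/r}\ge\frac{pt}{16\,nM^{1/r}}.$$

Thus $\epsilon\ge pD/(512n^2M^{1/r})$.

Suppose now that the other pairs have total weight at least $t/2$. The martingale $\mathbb E[\Psi\mid\mathcal F_i]$ has increments $d_i=\zeta_i-a_i-G_i+G_{i-1}$. Condition on $\mathcal F_{i-1}$, with $W_{i-1}=w$ and $(i,w)$ not tracking. Choose a unit vector $y\in\mathbb R^r$ with $|B_i(w)^{\top}y|\le p/(2n)$.

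Whatever the action, the law of $X_{i+1}$ dominates $p$ times the uniform distribution, under which $\langle y,v_s\rangle$ has variance $1/n$. So

$$\gamma:=\mathbb E[\langle y,\zeta_i\rangle^2\mid\mathcal F_{i-1}]\ge p/n.$$

Both $a_i$ and $G_{i-1}$ are conditionally orthogonal to $\zeta_i$. Therefore

$$\mathbb E[\langle y,d_i\rangle\langle y,\zeta_i\rangle\mid\mathcal F_{i-1}]=\gamma-y^{\top}B_i(w)y\ge\gamma/2.$$

By the Cauchy–Schwarz inequality, $\mathbb E[|d_i|^2\mid\mathcal F_{i-1}]\ge\gamma/4\ge p/(4n)$. Summing over the pairs gives $\mathbb E|\Psi|^2\ge pt/(8n)\ge16$. By (5), $p\epsilon t\ge\frac12\sqrt{pt/(8n)}$, that is, $\epsilon\ge(32npt)^{-1/2}$.

Finally, if $p=\bar p$, then all the $a_i$ and $G_i$ vanish, and no pair is tracking. □

**Theorem 1.** *Let $n\ge2$, $|A|\ge2$, $t\ge D\ge n$ and $1\le M\le\infty$. There is a $p$ such that on $\mathcal S_p$, for every initial distribution, every policy which uses at most $M$ memory states up to time $t$ satisfies*

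$$\big(\mathbb E\|\hat x_t-x^0\|^2\big)^{1/2}\ge c\,\delta(t,M).$$

**Proof.** Put $\theta=t/D$ and $m=M^{1/(n-1)}$, so that $\delta(t,M)=(m\theta)^{-1/3}+\theta^{-1/2}$.

If $\theta<2^{11}$, take $p=\bar p$. The state does not change up to time $t$ with probability at least $(1-\bar p+\bar p/n)^t\ge n^{-\bar pt}=n^{-n\theta}\ge c$. On this event the error is at least $1$, whereas $\delta(t,M)\le2$.

If $\theta\ge2^{11}$ and $m\ge\sqrt\theta$, then $\delta(t,M)\le2\theta^{-1/2}$. Take $p=\bar p$, so that $pt=n\theta$, and use the last assertion of Proposition 1.

If $\theta\ge2^{11}$ and $m<\sqrt\theta$, then $\delta(t,M)\le2(m\theta)^{-1/3}$. Take $p=\bar p\,(m^2/\theta)^{1/3}$. Then $pt=n(m\theta)^{2/3}\ge128n$, and both terms in Proposition 1 are at least $(m\theta)^{-1/3}/(512n)$. □

For a fixed system, a shortage of memory shows in the constants of (1).

**Corollary 1.** *Fix $\mathcal S_p$. Suppose that a policy uses $o(t^{(n-1)/2})$ memory states up to time $t$, and satisfies (1) for $x^0$ with $C_0\ge1$. Then*

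$$C_1\le32\,np\,(1+\ln C_0).$$

*For $p=n/D$ this holds without any assumption on the memory.*

**Proof.** Integrating (1) gives $t\,\mathbb E\|\hat x_t-x^0\|^2\le(1+\ln C_0)/C_1$. For large $t$ the minimum in Proposition 1 is its first term. For $p=n/D$, use the last assertion of that proposition. □

Here $p$ can be arbitrarily small while $n$, $|A|$ and $D$ stay fixed.

## 4. Balanced schedulers

Let $K$ be a stochastic matrix on $\{1,\dots,k\}$, $k\le n$, with an invariant distribution $\pi_1\ge\dots\ge\pi_k>0$. We assume neither irreducibility nor reversibility.

**Definition 4** (*Scheduler*). A *draw at $s$* returns a fresh sample from $K(s,\cdot)$. A *scheduler* makes an infinite sequence of draws, and chooses the place of each one adaptively. A draw is a *break* if it is the first one, or if its place differs from the result of the previous draw. Among the first $T$ draws, $N_T(s)$ is the number made at $s$, and $J_T$ is the number of breaks.

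We want $N_T$ close to $T\pi$, with few breaks. The aim resembles that of rotor walks [13], except that we pay each time we override the chain. Our tool is the state reduction of Grassmann, Taksar and Heyman [12], with one counter attached to each eliminated state.

**Proposition 2.** *For each integer $R\ge1$ there is a randomized scheduler with at most $CR^{n-1}$ internal states such that, for all $T\ge1$ and $u\ge1$, with probability at least $1-Ce^{-cu^2}$,*

$$\max_{i\le T}\|N_i-i\pi\|\le C(R+u\sqrt T),\qquad J_T\le C(T/R+u\sqrt T).$$

**Proof.** *Reduced chains.* Put $K_k=K$. For $j=k,\dots,2$, let $q_j=1-K_j(j,j)$. If $q_j>0$, define for $s<j$

$$\nu_j(s)=K_j(j,s)/q_j,\qquad\alpha_j(s)=K_j(s,j)/q_j.$$

If $q_j=0$, let $\nu_j$ be the point mass at $1$, and let $\alpha_j=(\pi_j/\pi_1)\nu_j$. In both cases define a stochastic matrix on $\{1,\dots,j-1\}$ by

$$K_{j-1}(s,s')=K_j(s,s')+K_j(s,j)\nu_j(s').$$

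If $(\pi_1,\dots,\pi_j)$ is invariant for $K_j$, then $\sum_{s<j}\pi_sK_j(s,j)=\pi_jq_j$. Substituting this shows that $(\pi_1,\dots,\pi_{j-1})$ is invariant for $K_{j-1}$. So the identity holds at every level, and in both cases it gives

$$K_j(s,j)=q_j\alpha_j(s),\qquad\sum_{s<j}\pi_s\alpha_j(s)=\pi_j,\qquad0\le\alpha_j(s)\le\pi_j/\pi_s\le1.\tag{7}$$

*The scheduler.* It has integer counters $b_2,\dots,b_k$, initially zero. The procedure $\mathrm{Step}_k(s)$ makes a draw at $s$ and returns its result. For $j=k,\dots,2$ we define two more procedures.

$\mathrm{Stay}_j$ repeats the following two instructions until it returns.

- If $b_j=R$, return a sample from $\nu_j$ obtained from internal randomness. We call this a *cut*.
- Otherwise increase $b_j$ by one and call $\mathrm{Step}_j(j)$. If the result differs from $j$, return it.

$\mathrm{Step}_{j-1}(s)$, for $s<j$, executes the following three instructions once.

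- If $b_j=-R$, call $\mathrm{Stay}_j$ and discard its result. We call this an *insertion*.
- Decrease $b_j$ by one with probability $\alpha_j(s)$. Then call $\mathrm{Step}_j(s)$.
- If the result differs from $j$, return it. Otherwise call $\mathrm{Stay}_j$ and return its result.

The scheduler calls $\mathrm{Step}_1(1)$ forever.

An insertion increases $b_j$ at least once, so the counters stay in $[-R,R]$. The call stack has at most $C$ configurations. This gives the bound on the number of internal states.

Downward induction on $j$ shows the following. All calls terminate. Given everything before the call, $\mathrm{Step}_j(s)$ returns a sample from $K_j(s,\cdot)$, and $\mathrm{Stay}_j$ returns a sample from $\nu_j$. A call of $\mathrm{Step}_j(s)$ makes exactly one draw at $s$, and all its other draws are at states larger than $j$. In particular, at most $T$ calls of $\mathrm{Step}_j$ have begun when the $T$-th draw is made.

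*Breaks.* Fix $j\ge2$, and write $b=b_j$ and $q=q_j$. Let $I=1$ while $\mathrm{Stay}_j$ is running, and $I=0$ otherwise. Consider

$$\Phi=\tfrac q2\,b^2+bI.$$

It starts at $0$ and is always at least $-R$. A *move* consists of a call of $\mathrm{Step}_j$, the counter update just before it, and the change of $I$ caused by its result. A move changes $\Phi$ by at most $2R$.

For a move with argument $j$, the conditional expected change of $\Phi$ is

$$\tfrac q2(2b+1)+(1-q)(b+1)-b=1-\tfrac q2\le1.$$

For a move with argument $s<j$, write $\alpha=\alpha_j(s)$. By (7) the conditional expected change is

$$\tfrac q2\,\alpha(1-2b)+(b-\alpha)q\alpha=q\alpha(\tfrac12-\alpha)\le1.$$

Outside the moves, $\Phi$ changes only at a cut or at the start of an insertion. Each of these lowers it by exactly $R$.

Let $F_j$ be the number of cuts and insertions at level $j$ before the $T$-th draw. Apply Azuma's inequality to the centred changes of $\Phi$ in the first $T$ moves. With probability at least $1-2e^{-u^2/2}$, we obtain

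$$RF_j\le R+T+4Ru\sqrt T.$$

Call a *mismatch at level $j$* a call of $\mathrm{Step}_j$ whose argument differs from the result of the preceding call of $\mathrm{Step}_j$. It can only be caused by a cut, by the start or the end of an insertion, or by a mismatch at level $j-1$. There is no mismatch at level $1$. Hence $J_T\le1+2\sum_jF_j$, which gives the bound on $J_T$.

*Counts.* At the $i$-th draw, the calls of $\mathrm{Step}_j(s)$ begun so far, $s\le j$, correspond to the draws counted by $N_i(s)$, except for at most one unfinished call. The counter $b_j$ is the number of these calls with argument $j$, minus the number of decrements. Apply Azuma's inequality to the centred decrements. With probability at least $1-2ne^{-u^2/2}$, for all $j\ge2$ and $i\le T$,

$$\Big|N_i(j)-\sum_{s<j}\alpha_j(s)N_i(s)\Big|\le\Theta:=R+1+u\sqrt T.$$

Put $z_j=N_i(j)/\pi_j$. By (7), $z_j$ is within $\Theta/\pi_j$ of a convex combination of $z_1,\dots,z_{j-1}$. Since $\pi$ is nonincreasing, induction gives $|z_j-z_1|\le(j-1)\Theta/\pi_j$. So $\|N_i-z_1\pi\|\le n^2\Theta$. Summing the coordinates gives $|i-z_1|\le n^2\Theta$, and thus $\|N_i-i\pi\|\le2n^2\Theta$. □

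## 5. A matching uniform bound

In this section $\mathcal S$ is any weakly communicating MDP of diameter at most $D$, and $x\in H$. We run the scheduler on a slower time scale, in which a draw lasts about $L$ steps. Increasing $L$ makes breaks rarer, but leaves more noise uncorrected.

**Lemma 2.** *Let $t\ge L\ge D$, and let $R\ge1$ be an integer. There is a policy with at most $C_*R^{n-1}$ memory states, where $C_*$ depends only on $n$, such that from every initial state*

$$\|Z_t^*\|_\psi\le C\Big(LR+\frac{Dt}{LR}+\sqrt{Lt}\Big).\tag{8}$$

**Proof.** Let $\pi$ be the state marginal of $x$. An *epoch* consists in playing $\sigma_x$ and stopping after each step with probability $1/L$. For $s$ in the support of $\pi$, let $K(s,\cdot)$ be the law of the state reached by an epoch started at $s$. Then $\pi K=\pi$.

Order the support of $\pi$ by decreasing mass and run the scheduler of Proposition 2. To make a draw at $s$, the policy travels to $s$ with $\sigma_s$, if it is not already there, and then plays an epoch. It stores the state of the scheduler and one bit, which tells whether it is travelling.

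For the $l$-th draw, let $s_l$ be its place, $\tau_l$ the travel time, $\ell_l$ the length of the epoch, and $\xi_l$ the vector of state-action counts of the epoch. Condition on the past, including the choice of $s_l$. Then:

- $\tau_l=0$ unless the draw is a break, and its mean is at most $D$.
- $\ell_l$ is geometric with mean $L$.
- $\xi_l-\ell_lx$ has norm at most $2\ell_l$, and its mean $\chi(s_l)$ depends only on $s_l$.

We have $\|\chi(s)\|\le2L$. An epoch started from $\pi$ is a stationary run of independent length, so $\sum_s\pi(s)\chi(s)=0$. It follows that

$$\Big\|\sum_{l\le i}\chi(s_l)\Big\|\le2L\,\|N_i-i\pi\|.$$

Since $L\ge D$, inequality (3) applies with $\lambda=CL$ to $\tau_l$, to $\ell_l$, and to each coordinate of $\xi_l-\ell_lx$. Put $T=\lceil2t/L\rceil\le3t/L$, and let $1\le u\le\sqrt T$. By (3) and Proposition 2, with probability at least $1-Ce^{-cu^2}$ all the following hold:

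$$\sum_{l\le T}\ell_l\ge\frac{LT}2\ge t,\qquad\max_{l\le T}\ell_l\le CuL\sqrt T,$$

$$\sum_{l\le T}\tau_l\le C\Big(\frac{DT}R+uL\sqrt T\Big),\qquad\max_{i\le T}\Big\|\sum_{l\le i}(\xi_l-\ell_lx)\Big\|\le C\big(LR+uL\sqrt T\big).$$

On this event the first $T$ draws cover the first $t$ steps. At any time up to $t$, the run consists of completed epochs, travel steps, and at most one unfinished epoch. Each step of the last two kinds contributes at most $2$ to the norm of the deviation. Hence

$$Z_t^*\le C\Big(LR+\frac{Dt}{LR}+u\sqrt{Lt}\Big).$$

For $u>\sqrt T$ this inequality always holds, since $Z_t^*\le2t$. This proves (8). □

The factor $C_*$ leaves out the smallest values of $M$. A stationary policy covers them.

**Lemma 3.** *Let $t\ge L\ge D$. There is a stationary randomized policy which satisfies (8) with $R=1$ from every initial state.*

**Proof.** If $|S_c|=1$, let $y=x$. Otherwise consider a closed tour which visits the states of $S_c$ in cyclic order, using the policies $\sigma_s$. Its expected length is at most $nD$. Let $y\in H$ be its vector of expected state-action counts divided by its expected length.

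Put $x'=(1-D/L)x+(D/L)y$, with state marginal $\pi'$, and put $Q(s,s')=\sum_ax'(s,a)P(s'|s,a)$. A tour crosses every partition of $S_c$ into two nonempty parts in both directions. So the flow $Q$ across such a partition is at least $1/(nL)$ in each direction.

Play $\sigma_{x'}$ on $S_c$, and play $\sigma_{s_0}$ elsewhere, for a fixed $s_0\in S_c$. The induced transition matrix $P'$ is unichain, with recurrent class $S_c$. Fix a pair $e\in S\times A$. Let $f=\mathbf 1_e-x'(e)$, and let $\bar f(s)$ be the mean of $f$ at state $s$ under our policy. Since $\bar f$ has $\pi'$-mean zero, the equation $h-P'h=\bar f$ has a solution [14].

Let $\omega$ be the oscillation of $h$ on $S_c$. If $\omega>0$, two consecutive values of $h$ on $S_c$ differ by at least $\omega/n$. Splitting $S_c$ at this gap gives

$$\frac1{nL}\Big(\frac\omega n\Big)^2\le\frac12\sum_{s,s'}Q(s,s')\big(h(s)-h(s')\big)^2=\sum_s\pi'(s)h(s)\bar f(s)\le\omega.$$

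Thus $\omega\le n^3L$. The set $S_c$ is reached in expected time at most $D$, so the oscillation of $h$ on $S$ is at most $\omega+2D\le CL$.

The martingale $\sum_{l\le i}f(X_l,Y_l)+h(X_{i+1})-h(X_1)$ therefore changes by at most $CL$ over any $\lceil L\rceil$ steps or fewer. Apply Azuma's inequality along the multiples of $\lceil L\rceil$, and sum over $e$. This gives

$$\Big\|\max_{i\le t}\,i\,\|\hat x_i-x'\|\Big\|_\psi\le C\sqrt{Lt}.$$

Since $\|x'-x\|\le2D/L$, the lemma follows. □

**Theorem 2.** *Let $\mathcal S$ be a weakly communicating MDP with $n\ge2$ states and diameter at most $D$. Let $x\in H$ and $M\in\{1,2,\dots,\infty\}$. There is a deterministic policy such that, for every initial distribution, every $t\ge1$ and every $\epsilon>0$,*

$$\mathbb P(\|\hat x_t-x\|\ge\epsilon)\le2\exp\Big(-\frac{c\,\epsilon^2}{\delta(t,M)^2}\Big).$$

*Up to time $t$ it uses at most $\min\{M,\ C(1+t/D)^{(n-1)/2}\}$ memory states.*

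**Proof.** First fix a horizon $t\ge D$, and put $\theta=t/D$. If $M<C_*$, let $R=1$ and use Lemma 3. Otherwise use Lemma 2 with

$$R=\Big\lfloor\min\big\{(M/C_*)^{1/(n-1)},\ \sqrt\theta\big\}\Big\rfloor.$$

In both cases take $L=D(\theta/R^2)^{1/3}$, which lies in $[D,t]$. The last two terms in (8) then equal $t(\theta R)^{-1/3}$. The first is no larger, because $R\le\sqrt\theta$. Since $R\ge c\min\{M^{1/(n-1)},\sqrt\theta\}$, we obtain from every initial state

$$\|Z_t^*\|_\psi\le v:=Ct\,\delta(t,M).\tag{9}$$

Next we remove the randomization. Realize the random choices of the policy by independent seeds, one for each time and one for the initial memory. Once the seeds are fixed, we have a deterministic policy in the sense of Definition 2, with the same memory states. Write $\mathbb E_s$ for expectation from the initial state $s$. The average over the seeds of $\sum_s\mathbb E_s\exp((Z_t^*/v)^2)$ is at most $2n$, so some choice of seeds makes this sum at most $2n$. By Jensen's inequality, the resulting deterministic policy satisfies (9) from every initial state, with $v$ multiplied by $\sqrt{\log_2(2n)}$.

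Finally we remove the horizon. Divide time into stages of lengths $t_j=2^j\lceil D\rceil$, $j\ge0$. At the start of stage $j$, reset the memory and use the deterministic policy for horizon $t_j$. If a time $t\ge D$ lies in stage $J$, then $t_J\le2t$. By (2), $t\,\delta(t,M)$ is a nonnegative combination of $t^{2/3}$ and $t^{1/2}$. The triangle inequality therefore gives

$$\|Z_t^*\|_\psi\le C\sum_{j\le J}t_j\,\delta(t_j,M)\le Ct\,\delta(t,M).$$

For $t<D$ the same bound holds, because $Z_t^*\le2t$ and $\delta(t,M)>1$. The deviation bound follows. Stage $j$ uses at most $\min\{M,C(t_j/D)^{(n-1)/2}\}$ memory states, which gives the bound on the memory. □

Integrating the tail in Theorem 2 bounds the root mean square error by $C\delta(t,M)$. This matches Theorem 1 for every $M$ and all $t\ge D\ge n$. Taking $M=\infty$ gives (1) with $C_0=2$ and $C_1=c/D$, using $O(t^{(n-1)/2})$ memory states. By Corollary 1, for $|A|\ge2$ and $D\ge n$, neither the order $1/D$ (with $C_0$ bounded) nor the order $t^{(n-1)/2}$ can be improved.
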